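# A Short Correctness Proof for Bottom-Up Factor Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Chandlee, Eyraud, Heinz, Jardine and Rawski (2019) that their bottom-up learner returns a consistent grammar with the smallest language and the most general constraints. We fix one chain of structures leading to a constraint and look at the last structure on it that the learner visits. This yields the generality of the constraints, and the minimality of the language follows. The order of the search plays no role, so the proof also covers depth-first and priority-driven learners. An example shows that the claim about queue order in the original argument can fail, although the theorem is true.

## 1 Introduction

Many formal languages are described by a finite list of forbidden substructures. When symbols share properties, as speech sounds share features, the candidate substructures are numerous, but they are ordered by generality. Chandlee et al. (2019) gave an algorithm which searches this order from below using positive data, and their main theorem says that its output meets three criteria of adequacy. The algorithm is now called BUFIA and has been applied to phonotactic learning (Swanson et al., 2026). Related algorithms, with their own correctness theorems, learn positive grammars (Payne, 2024) and grammars with several tiers (Swanson, 2025).

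The original proof is the only one we know for this algorithm. It argues for each criterion separately, and for the third it compares the times at which two structures enter and leave a queue. Here a single observation about the final state of the search settles both the second and the third criterion. The proof needs no auxiliary lemma and no analysis of queue order. It also establishes two points that the original takes for granted: that the search halts, and that pruning loses no constraint.

The ingredients are familiar. Forbidding everything unobserved is the principle of string extension learning (Heinz, 2010; Heinz et al., 2012). General-to-specific search is treated by De Raedt (2008). The minimal unobserved structures form what Mannila and Toivonen (1997) call a negative border, though their levelwise algorithm, unlike the present one, tests a candidate only after all its generalizations have passed. Examining where a fixed path leaves the visited region is a standard device in graph search (e.g., Hart et al., 1968). Our contribution is to show that this device suffices for the whole theorem.

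Sections 2–4 recall structures, subfactors and grammars. Section 5 states the learning problem. Section 6 presents the algorithm and the proof, and then compares the two arguments. Section 7 concludes.

## 2 Preliminaries

The setting is that of Chandlee et al. (2019). Fix a finite alphabet $\Sigma$ and a finite signature of relation symbols, each of positive arity. A *structure* $A$ is a finite domain with an interpretation of each symbol. Its *size* $|A|$ is the number of domain elements. We identify isomorphic structures and write $s_0$ for the empty one.

A *model* $M$ assigns a structure $M(w)$ to each $w\in\Sigma^*$, injectively. Typically the domain is the set of positions of $w$, a binary relation records successor or precedence, and unary relations record properties of the symbols. Throughout, $M$ is an arbitrary model and $k$ is a positive integer.

## 3 Subfactors and Superfactors

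Two domain elements are *adjacent* if they occur together in a tuple of some relation. A structure is *connected* if any two of its elements are joined by a path of adjacent elements.

**Definition 1 (Subfactors).** A connected structure $A$ is a *subfactor* of $B$, written $A\sqsubseteq B$, if some map from the domain of $A$ to the domain of $B$ preserves every relation. We then call $B$ a *superfactor* of $A$. We write $A\sqsubset B$ if $A\sqsubseteq B$ and $B\not\sqsubseteq A$.

The learner searches the set

$$F=\mathtt{Subfact}_k(M,\Sigma^*)=\{A : |A|\le k \text{ and } A\sqsubseteq M(w)\text{ for some }w\in\Sigma^*\}.$$

This set is finite, since the signature is finite and the size is bounded. The relation $\sqsubseteq$ is reflexive on $F$, and it is transitive because maps compose. Also $s_0\in F$, and $s_0\sqsubset t$ for every other $t\in F$. The proof uses nothing else about subfactors, so it is unaffected if the map in Definition 1 is required to be injective.

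The least superfactors of $s\in F$ are

$$\mathtt{NextSupFact}(s)=\{t\in F : s\sqsubset t\text{ and no }r\in F\text{ satisfies }s\sqsubset r\sqsubset t\}.$$

(The original formula is printed with $\sqsubseteq$. Strictness is intended, since otherwise the set would be empty.)

## 4 Grammars and Languages

**Definition 2 (Grammars).** A *grammar* is a set $G\subseteq F$ of forbidden subfactors. Its language is

$$L(G)=\{w\in\Sigma^* : \text{no } g\in G\text{ satisfies } g\sqsubseteq M(w)\}.$$

The class of all such languages is $\mathcal L(M,k)$.

Given a sample $D\subseteq\Sigma^*$, call $s\in F$ *attested* if $s\sqsubseteq M(x)$ for some $x\in D$. In these terms, $D\subseteq L(G)$ says exactly that every member of $G$ is unattested.

### 4.1 Example: Feature Co-occurrence

Let $\Sigma$ consist of the sixteen subsets of a set of features $\{a,b,c,d\}$. Use the successor model with one unary relation per feature, and let $k=1$. Then $F$ consists of $s_0$ and the one-element structures $[\,]$, $[a]$, $[a,b]$, and so on, ordered by inclusion of features.

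Let $D$ consist of the four one-symbol words $\{a,b\}$, $\{b,c\}$, $\{c,d\}$ and $\{d,a\}$. The minimal unattested subfactors are $[a,c]$ and $[b,d]$. The subfactor $[a,b,d]$ is also unattested, but forbidding it adds nothing once $[b,d]$ is forbidden. Section 6 runs the learner on this sample.

## 5 The Learning Problem

**Definition 3 (The Learning Problem; Chandlee et al., 2019).** Given a finite sample $D$ of a language in $\mathcal L(M,k)$, find a grammar $G$ with the following properties.

1. $D\subseteq L(G)$.
2. $L(G)\subseteq L(G')$ for every grammar $G'$ with $D\subseteq L(G')$.
3. If a grammar $G'$ also has properties (1) and (2), then every $t\in G'$ has a subfactor in $G$.

We will prove the conclusion of (3) for every $G'$ that covers $D$, whether or not its language is smallest. In that form it implies (2).

## 6 Correctness of the Bottom-Up Learner

Algorithm 1 is the learner of Chandlee et al. (2019). It keeps a queue $Q$, a set $V$ of visited subfactors, and a grammar $G$.

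```
Input: a finite sample D and a bound k

Q ← {s₀};  G ← ∅;  V ← ∅
while Q ≠ ∅:
    s ← Q.dequeue()
    V ← V ∪ {s}
    if s is attested:
        enqueue each t ∈ NextSupFact(s) such that
            t ∉ V and no g ∈ G satisfies g ⊑ t
    else:
        G ← G ∪ {s}
return G
```

*Algorithm 1: The bottom-up learner. The original also tests $|t|\le k$, which holds for every $t\in F$.*

**Theorem 1.** *For every finite $D\subseteq\Sigma^*$, Algorithm 1 halts and returns a grammar satisfying Definition 3. Moreover, the conclusion of (3) holds for every grammar $G'$ with $D\subseteq L(G')$.*

*Proof.* A visited subfactor is never enqueued again. So each member of the finite set $F$ is dequeued finitely often, and the algorithm halts. The sets $V$ and $G$ only grow. At the end, $V$ contains everything ever enqueued and $G$ consists of the unattested members of $V$, which gives (1).

Suppose $D\subseteq L(G')$ and $t\in G'$, so that $t$ is unattested. Take a longest chain

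$$s_0\sqsubset s_1\sqsubset\cdots\sqsubset s_n=t$$

in $F$, and let $s_i$ be its last member in $V$. If $s_i$ is unattested, then $s_i\in G$. Otherwise $i<n$, and $s_{i+1}\in\mathtt{NextSupFact}(s_i)$ because the chain is longest. The algorithm therefore generated $s_{i+1}$. As $s_{i+1}\notin V$, it was rejected, and this can only be because it had a subfactor in $G$. In both cases $t$ has a subfactor in $G$, which gives (3).

Consequently, any word excluded by a member of $G'$ is excluded by a member of $G$. So $L(G)\subseteq L(G')$, which gives (2). ∎

The proof never asks which element of $Q$ is dequeued next, so the queue may be replaced by a stack or any priority queue. It also uses the chain only as a route from $s_0$ to $t$. The theorem therefore holds for any replacement of $\mathtt{NextSupFact}$ which returns superfactors in $F$ and whose iteration from $s_0$ reaches all of $F$. This includes any spanning tree of the order directed upward from $s_0$, the kind of implementation that Chandlee et al. propose.

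The original argument takes a different route. For (2) it asserts that words of $L(G)$ have only attested subfactors, which presupposes that the search misses nothing. For (3) it argues that an unattested $s'\sqsubset s$ leaves the queue before $s$ is generated, and concludes that $s\notin G$. Definition 3 does not require this conclusion, and it can fail.

**Proposition 1.** *Run Algorithm 1 on the sample of Section 4.1 with a first-in, first-out queue. However each batch of new subfactors is ordered, the output contains $[a,b,d]$, although $[b,d]\sqsubset[a,b,d]$ is unattested.*

*Proof.* The algorithm visits $s_0$, then $[\,]$, and then a structure with one feature. The sample is invariant under cyclic permutation of $a,b,c,d$, so we may assume this structure is $[a]$. After that step $[a,b]$ is in the queue, while neither $[b,d]$ nor $[a,b,d]$ has been enqueued. Hence neither has been visited when $[a,b]$ is first dequeued.

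Since $[a,b]$ is attested, it generates $[a,b,d]$. The only unattested subfactors of $[a,b,d]$ are $[b,d]$ and itself, and neither is yet in $V$ or $G$. So $[a,b,d]$ is enqueued, and it later enters $G$. ∎

If such redundant constraints are unwanted, they can be deleted at the end.

**Corollary 1.** *Let $G_{\min}$ be the set of $\sqsubset$-minimal members of the output $G$. Then $G_{\min}$ satisfies Definition 3, and if $t\in F$ and $t\sqsubset g\in G_{\min}$, then $t$ is attested.*

*Proof.* Since $G$ is finite, each of its members has a subfactor in $G_{\min}$. So $L(G_{\min})=L(G)$, and (1)–(3) carry over. If $t\sqsubset g\in G_{\min}$ were unattested, Theorem 1 with $G'=\{t\}$ would give $g'\in G$ with $g'\sqsubseteq t\sqsubset g$, contradicting the minimality of $g$. ∎

## 7 Conclusion

The bottom-up learner is correct because its progress along a chain toward an unattested structure can be stopped only by a constraint lying below that structure. This one fact accounts for both the generality of its constraints and the minimality of its language, for every model and every order of search. The order matters only for the running time and for which redundant constraints are kept.

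## References

Jane Chandlee, Rémi Eyraud, Jeffrey Heinz, Adam Jardine, and Jonathan Rawski. 2019. Learning with partially ordered representations. In *Proceedings of the 16th Meeting on the Mathematics of Language*. arXiv:1906.07886.

Luc De Raedt. 2008. *Logical and Relational Learning*. Springer.

Peter E. Hart, Nils J. Nilsson, and Bertram Raphael. 1968. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2):100–107.

Jeffrey Heinz. 2010. String extension learning. In *Proceedings of the 48th Annual Meeting of the Association for Computational Linguistics*, pages 897–906.

Jeffrey Heinz, Anna Kasprzik, and Timo Kötzing. 2012. Learning in the limit with lattice-structured hypothesis spaces. *Theoretical Computer Science*, 457:111–127.

Heikki Mannila and Hannu Toivonen. 1997. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery*, 1(3):241–258.

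Sarah Payne. 2024. A generalized algorithm for learning positive and negative grammars with unconventional string models. In *Proceedings of the Society for Computation in Linguistics 2024*, pages 75–85.

Logan Swanson. 2025. Learning multi tier-based strictly 2-local languages. In *Proceedings of the Meeting on the Mathematics of Language*. ACL Anthology 2025.mol-1.3.

Logan Swanson, Jeffrey Heinz, and Jonathan Rawski. 2026. Phonotactic learning with structure, not statistics. *Linguistic Inquiry*, in press.
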